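# A SQUARE-ROOT LAW FOR DECOMPOSING GENERIC THREE-WAY ARRAYS WITH MISSING FIBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an $I$-by-$J$-by-$K$ array is the sum of $F\ge2$ rank-1 arrays and that only $m$ of its $IJ$ fibers in the third way are observed. We assume that the $F$ vectors for the third way are linearly independent, that the vectors for the other two ways are generic, and that the observed positions form a connected bipartite graph. The positions are otherwise arbitrary. We prove that linear algebra of polynomial size recovers all $F$ terms once $m\ge256\lambda^3(I+J)\sqrt F$, where $\lambda=\lceil 2\log(I+J)/\log F\rceil$. The method uses closed walks in the graph and needs no fully observed 2-by-2 submatrix. For each fixed walk length, we show that the method requires on the order of $\sqrt{IJF}$ fibers in the worst case. For fixed walk length, randomly perturbed parameters, and a well-conditioned third way, one more logarithmic factor in $m$ makes it stable under inverse polynomial errors.

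**Key words.** array rank, PARAFAC, missing fibers, even cycles, smoothed analysis

**AMS subject classifications.** 15A69, 15A83, 05C38, 62H25

## 1. Introduction.

This paper shows how to compute the parameters of the trilinear model of Harshman [11] and Carroll and Chang [7] when most of the array is absent and the experimenter cannot choose which part. Leurgans, Ross, and Abel [18] recover these parameters from a complete array by solving one eigenproblem, an idea that goes back to Jennrich (see [11]). Yet none of their four fluorescence arrays is complete. When excitation wavelength $i$ is close to emission wavelength $j$, the whole fiber $\mu[i,j,\cdot]$ is lost. They impute such fibers from a fit with one term fewer, after which their decomposition need not be exact even for noiseless data. We ask which sets of fibers permit an exact, direct decomposition.

For generic parameters, it is enough to count the fibers. Let $N=I+J$. Suppose that the observed positions connect all rows and columns and that the third-way vectors are linearly independent, so that $K\ge F$. We show that the $F\ge2$ terms can be computed with polynomial effort whenever the number of observed fibers satisfies

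$$m\ \ge\ 256\,\lambda^3N\sqrt F,\qquad \lambda=\lceil 2\log N/\log F\rceil. \tag{1}$$

The factor $\lambda$ is bounded if $F$ is at least a fixed power of $N$, and it is always $O(\log N)$.

The square root is a three-way effect. A matrix of rank $F$ has $F(N-F)$ parameters, so completing the slabs one at a time takes on the order of $NF$ positions. If $I=J=K=F=n$, a generic slab is nonsingular, and not even one missing entry can be inferred from that slab alone. Under our assumptions, however, *every* connected set of $Cn^{3/2}$ of the $n^2$ fibers yields the decomposition, where $C$ is an absolute constant.

Section 2 collects the known facts that we use, and §3 describes the model. Section 4 proves the decomposition and the bound behind (1), together with a lower bound for methods of this type. It also gives a simpler decomposition for $m>F(I-1)+J$, which is the better condition when $F$ is small. Section 5 presents the algorithm and analyzes its behavior under noise. Section 6 treats symmetric slabs and more ways. Earlier work is compared with ours in §7.

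## 2. Patterns and complete arrays.

A *pattern* $\Omega$ is a set of $m$ cells in an $I$-by-$J$ table. We regard it as a bipartite graph whose $N$ vertices are the rows and columns, and we call it *connected* if all $N$ vertices lie in one component. A *closed walk* of length $2L$ is a sequence $\omega=(i_1,j_1,\dots,i_L,j_L)$ such that all the cells $(i_l,j_l)$ and $(i_{l+1},j_l)$ are in $\Omega$, where $i_{L+1}=i_1$. It is a *cycle* if its vertices are distinct. Throughout, $L\ge2$.

The entries $x_{ij}=\alpha[i]\beta[j]$ of a rank-1 matrix satisfy

$$\prod_{l=1}^L x_{i_lj_l}-\prod_{l=1}^L x_{i_{l+1}j_l}=0 \tag{2}$$

for every closed walk. The binomials (2) of the cycles generate the ideal of all polynomials in the $x_{ij}$, $(i,j)\in\Omega$, that vanish on rank-1 matrices [23].

If $\Omega$ is connected and its entries are nonzero, they determine the rank-1 matrix. One sets $\alpha[1]=1$ and solves $x_{ij}=\alpha[i]\beta[j]$ along a spanning tree (see [17]).

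A *$(d_1,d_2)$-core* is a nonempty pattern in which each column that occurs has at least $d_1$ cells and each row that occurs has at least $d_2$ cells. Every nonempty pattern contains an $(m/(2J),m/(2I))$-core. Indeed, repeatedly deleting the rows and columns that fall below these bounds removes fewer than $m$ cells.

We need two further results. The exact part of the first is from [18]. Its perturbation bound is from [4]; see also [22, Thm. 3.1]. Norms of arrays are Frobenius norms.

**PROPOSITION 2.1.** *Let a complete three-way array $T$ be a sum of $F$ rank-1 terms whose three parameter matrices have full column rank. The eigenproblem for two random linear combinations of its slabs yields the terms with probability 1. Suppose further that the three condition numbers are at most $\chi$ and that each entry is perturbed by at most $\epsilon\|T\|/p$, where $0<\epsilon\le1$ and $p$ is a fixed polynomial in $\chi$ and the dimensions. Then, with probability at least 0.9, every term is returned with error at most $\epsilon\|T\|$.*

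The second is Whiteley's theorem on liftings of pictures [24], written in homogeneous coordinates.

**PROPOSITION 2.2.** *Let $b_1,\dots,b_J\in\mathbb R^F$ be generic. The equations $b_j^Tv_i-y_j=0$, $(i,j)\in\Omega$, in the unknowns $v_i\in\mathbb R^F$ and $y_j\in\mathbb R$ are linearly independent if and only if every nonempty subpattern meeting $I'$ rows and $J'$ columns has at most $F(I'-1)+J'$ cells.*

## 3. PARAFAC models with missing fibers.

The model is

$$\mu=\sum_{f=1}^F\alpha_f\times\beta_f\times\gamma_f,\qquad F\ge2, \tag{3}$$

where $\times$ is the outer product and the vectors are the columns of real matrices $A$, $B$, and $\Gamma$. We observe $\mu[i,j,\cdot]$ for $(i,j)\in\Omega$. Taking these fibers as the rows of an $m$-by-$K$ matrix $Y$ gives

$$Y=P\Gamma^T,\qquad P[(i,j),f]=\alpha_f[i]\beta_f[j].$$

We say that *the terms are unique* if every model with at most $F$ terms that reproduces $Y$ has the same rank-1 terms, missing positions included. A statement holds for *generic* $A$ and $B$ if it holds outside the zero set of a nonzero polynomial in their entries. Our exceptional sets never depend on $\Gamma$.

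For $t\in\mathbb R^F$, put $x_{ij}(t)=\sum_f t_f\alpha_f[i]\beta_f[j]$. Let $q_\omega(t)$ be the left-hand side of (2) evaluated at these linear forms. The coefficient of each pure power $t_f^L$ in $q_\omega$ is zero, by (2). We call the other monomials of degree $L$ *mixed*. The *walk matrix* $M_L$ has a row for each closed walk of length $2L$ and a column for each mixed monomial. Row $\omega$ lists the coefficients of $q_\omega$.

Our conditions are as follows.

(C1) $\Gamma$ has full column rank.

(C2) $\Omega$ is connected, and no entry of $A$ or $B$ is zero.

(C3) $M_L$ has full column rank.

Connectedness cannot be dropped, since otherwise $\alpha_f$ and $\beta_f$ could be rescaled in opposite directions on one component. Condition C3 says that the $q_\omega$ span all the mixed monomials. Our main task is to deduce it from the size of $\Omega$.

It is useful to know first how many fibers identify the model when computation is ignored. Generic uniqueness with missing fibers is studied in [21], and the following form of it is a direct consequence of a classical lemma.

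**PROPOSITION 3.1.** *If $\Omega$ is connected, $m\ge N+F-1$, and* C1 *holds, then for generic $A$ and $B$ the matrix $P$ has rank $F$ and the terms are unique.*

*Proof.* The restrictions of rank-1 matrices to $\Omega$ have as their closure an irreducible variety $X$ of dimension $N-2$ in complex projective $(m-1)$-space. It lies in no hyperplane, because the monomials $\alpha[i]\beta[j]$ are distinct. Thus $P$ generically has rank $F$.

The trisecant lemma [8, Prop. 2.6] says that if $F$ is at most the codimension of such a variety, the span of $F$ general points of it contains no other point of it. Here the codimension is $m-N+1$. In any competing model with at most $F$ terms, the matrix $P'$ has the same column space as $P$. Its columns are therefore those of $P$, up to order and scale. This determines $\Gamma$ with the matching scales, and a spanning tree determines each $\alpha_f\times\beta_f$. □

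## 4. Decompositions from closed walks.

Theorem 4.1 reduces the incomplete array to a complete one when C1–C3 hold. Theorem 4.2, the central result, shows that C3 holds generically for every sufficiently large pattern.

Let the columns of $Z$ be a basis of the column space of $Y$, and let $z_{ij}^T$ be the rows of $Z$. For a closed walk $\omega$, define

$$D_\omega=z_{i_1j_1}\times\cdots\times z_{i_Lj_L}-z_{i_2j_1}\times\cdots\times z_{i_1j_L}.$$

Let $\mathcal N_L$ be the space of symmetric $L$-way arrays orthogonal to every $D_\omega$. This space is computed from the data alone.

**THEOREM 4.1.** *Assume* C1–C3. *Then $P=ZW$ for a nonsingular $F$-by-$F$ matrix $W$, and the outer powers $w_1^{\times L},\dots,w_F^{\times L}$ of its columns form a basis of $\mathcal N_L$. The terms of* (3) *are unique.*

*Proof.* Suppose that $P\xi=0$ for a unit vector $\xi$. Choose $g$ with $|\xi_g|\ge F^{-1/2}$ and choose $f\ne g$. Then

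$$t=2e_f+\xi\quad\text{satisfies}\quad |t_f^{L-1}t_g|\ge F^{-1/2}. \tag{4}$$

However, $q_\omega(t)=q_\omega(2e_f)=0$ for all $\omega$, which contradicts C3. Thus $P$ has rank $F$, and C1 gives $P=ZW$ with $W$ nonsingular.

Every symmetric array has a unique expansion
$$T=\sum_{f_1,\dots,f_L} c[t_{f_1}\cdots t_{f_L}]\;w_{f_1}\times\cdots\times w_{f_L},$$
with coefficients indexed by monomials. Since $z_{ij}^Tw_f=\alpha_f[i]\beta_f[j]$,

$$\langle T,D_\omega\rangle=(M_L\,c_{\rm mix})[\omega], \tag{5}$$

where $c_{\rm mix}$ lists the coefficients of the mixed monomials. By C3, $T\in\mathcal N_L$ exactly when $c_{\rm mix}=0$.

A competing model with at most $F$ terms has $P'=ZW'$ with $W'$ nonsingular. By (2), the $L$th outer power of each column $w'$ of $W'$ lies in $\mathcal N_L$. If $w'=Wt$, every mixed monomial therefore vanishes at $t$, so $w'$ is a multiple of some $w_f$. The proof ends as in Proposition 3.1, using C2. □

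**THEOREM 4.2.** *Let $\Omega$ be any pattern. Condition* C3 *holds for generic $A$ and $B$ if $\Omega$ contains a $(d_1,d_2)$-core with*

$$\min(d_1,d_2)\ge64L^3N^{1/L},\qquad d_1d_2\ge(128L^3)^2F. \tag{6}$$

*In particular, it holds for generic $A$ and $B$ if*

$$m\ge256L^3\max\{\sqrt{IJF},\,N^{1+1/L}\}. \tag{7}$$

*Proof.* Under (7), an $(m/(2J),m/(2I))$-core satisfies (6), so we assume (6). The entries of $M_L$ are polynomials in $A$ and $B$. It is therefore enough to find one pair $A,B$ for which the $q_\omega$ span the mixed monomials.

For $a=1,2$, let $n_a=\lfloor d_a/(64L^3)\rfloor$. Then $n_a\ge d_a/(128L^3)$, so $n_1n_2\ge F$. Lemma 4.3 below supplies vectors $y_i\in\mathbb R^{2n_1}$ for the rows and $y_j\in\mathbb R^{2n_2}$ for the columns with the following property: the products $y_{i_1}\times y_{j_1}\times\cdots\times y_{j_L}$ along closed walks span $(\mathbb R^{2n_1}\otimes\mathbb R^{2n_2})^{\otimes L}$.

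Index the $F$ terms by distinct pairs $f=(g,h)$ with $1\le g\le n_1$ and $1\le h\le n_2$. Set

$$a_f=e_g\otimes(1,h)^T,\quad b_f=e_h\otimes(1,g)^T,\quad \alpha_f[i]=y_i^Ta_f,\quad\beta_f[j]=y_j^Tb_f.$$

Then $x_{ij}(t)=y_i^TSy_j$, where $S=\sum_ft_fa_fb_f^T$. The map

$$\Psi(u_1,v_1,\dots,u_L,v_L)=\prod_l u_l^TSv_l-\prod_l u_{l+1}^TSv_l\qquad(u_{L+1}=u_1)$$

is multilinear, and its value along the walk $\omega$ is $q_\omega$. By the spanning property, *every* value of $\Psi$ is a linear combination of the $q_\omega$.

It remains to obtain each mixed monomial as a value of $\Psi$. For $\xi,\zeta\in\mathbb R^2$,

$$(e_g\otimes\xi)^TS(e_h\otimes\zeta)=t_{(g,h)}(\xi_1+h\xi_2)(\zeta_1+g\zeta_2),$$

where $t_{(g,h)}=0$ for an unused pair. Write the monomial as $t_{f_1}\cdots t_{f_L}$, with $f_l=(g_l,h_l)$ and $f_1\ne f_2$. Start with $u_l=e_{g_l}\otimes(1,0)^T$ and $v_l=e_{h_l}\otimes(1,0)^T$. If $h_1\ne h_2$, change $u_2$ to $e_{g_2}\otimes(-h_1,1)^T$. Otherwise $g_1\ne g_2$, and we change $v_1$ to $e_{h_1}\otimes(-g_2,1)^T$.

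In both cases $u_2^TSv_1=0$, while each $u_l^TSv_l$ is a nonzero multiple of $t_{f_l}$. Thus $\Psi$ is a nonzero multiple of the monomial. □

In the next two lemmas we write a closed walk as $(v_1,\dots,v_{2L})$, with rows in the odd positions. The symbol $d_{(l)}$ means $d_1$ for odd $l$ and $d_2$ for even $l$, and likewise for $r_{(l)}$ and $s_{(l)}$.

**LEMMA 4.3.** *Suppose that $\Omega$ contains a $(d_1,d_2)$-core with $\min(d_1,d_2)\ge16L^2N^{1/L}$. Let $s_1,s_2$ be positive integers with $s_a\le d_a/(32L^3)$. Then one can assign vectors $y_v\in\mathbb R^{s_1}$ to the rows and $y_v\in\mathbb R^{s_2}$ to the columns so that the products $y_{v_1}\times\cdots\times y_{v_{2L}}$ along cycles span $(\mathbb R^{s_1}\otimes\mathbb R^{s_2})^{\otimes L}$.*

*Proof.* We first span most of a larger space and then show that this forces us to span all of the smaller one.

Put $r_a=2Ls_a$, so that $r_a\le d_a/(16L^2)$. Independently and uniformly, give each row an odd position in $\{1,\dots,2L\}$ and one of $r_1$ colors. Give each column an even position and one of $r_2$ colors. A *word* is a sequence $c=(c_1,\dots,c_{2L})$ with $1\le c_l\le r_{(l)}$. A cycle *spells* $c$ if, for every $l$, its vertex $v_l$ has received position $l$ and color $c_l$. This event has probability $p=(L^2r_1r_2)^{-L}$.

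Let $\nu$ be the distribution of Lemma 4.4 below. Fix $c$, and let $U$ be $p^{-1}$ times the $\nu$-measure of the cycles that spell $c$. Part 2 of that lemma gives $\mathbb EU\ge15/16$.

Two cycles that contain the same vertex in different positions cannot both spell $c$. Any other two cycles both spell $c$ with probability $p^2\prod Lr_{(l)}$, the product being over the positions where they agree. Summing over sets $\mathcal S$ of positions and using part 1 of Lemma 4.4, we obtain

$$\mathbb EU^2\le\sum_{\mathcal S}\prod_{l\in\mathcal S}\frac{Lr_{(l)}}{d_{(l)}}\le\Big(1+\frac1{16L}\Big)^{2L}\le e^{1/8}.$$

Hence $\Pr(U>0)\ge(15/16)^2e^{-1/8}>3/4$. We may therefore fix an assignment under which more than three quarters of all words are spelled.

Now treat the $y_v[k]$, for each vertex $v$ and each color $k$ available to it, as indeterminates. Form a matrix $\Phi$ with a row for each cycle whose vertices are in their assigned positions and a column for each word. Its entries are $\prod_ly_{v_l}[c_l]$. If $y_v$ is specialized to the indicator of the color of $v$, each row becomes the indicator of the word that it spells. Thus, over the field of rational functions,

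$$\operatorname{rank}\Phi>\tfrac34(r_1r_2)^L. \tag{8}$$

Let $\mathcal B$ be the set of words with $c_l\le s_{(l)}$ for all $l$. Suppose that the columns in $\mathcal B$ are dependent. Then some column $c^*\in\mathcal B$ is a combination of lexicographically earlier columns in $\mathcal B$.

Let $h$ be an integer vector with $0\le h_l\le r_{(l)}-s_{(l)}$. Each vertex occurs in only one position. The submatrix on $\mathcal B+h$ is therefore the submatrix on $\mathcal B$ with its indeterminates renamed, and so column $c^*+h$ is also a combination of earlier columns. The number of columns obtained in this way is

$$\prod_l(r_{(l)}-s_{(l)}+1)\ge\Big(1-\frac1{2L}\Big)^{2L}(r_1r_2)^L\ge\tfrac14(r_1r_2)^L,$$

which contradicts (8). The columns in $\mathcal B$ are thus independent, and they remain so for suitable real values of the indeterminates. The rows of this submatrix are the required products. □

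**LEMMA 4.4.** *The closed walks of length $2L$ in a $(d_1,d_2)$-core carry a probability distribution $\nu$ with the following properties.*

1. *For every set $\mathcal S$ of positions, the probability that the walk has prescribed vertices in those positions is at most $\prod_{l\in\mathcal S}1/d_{(l)}$.*
2. *The probability that the walk is not a cycle is at most $L^2N^{1/L}/\min(d_1,d_2)$.*

*Proof.* Let $Q$ be the transition matrix of simple random walk on the core. It is diagonally similar to a symmetric matrix, and $1$ and $-1$ are among its eigenvalues. For $k\ge1$, the rows and the columns of the pattern each contribute half of $\operatorname{tr}Q^{2k}$.

Give a closed walk the weight $\prod_lQ[v_l,v_{l+1}]$, with indices read cyclically. The total weight is $\tau=\frac12\operatorname{tr}Q^{2L}\ge1$. Let $\nu$ be the weight divided by $\tau$.

For nonempty $\mathcal S$, the weight of the walks with prescribed vertices is a product of factors $Q^g[u,v]$, one for each prescribed position. Here $v$ is the vertex in that position, $u$ is the cyclically preceding prescribed vertex, and $g\ge1$ is the number of steps between them. Now $Q^g[u,v]\le\max_wQ[w,v]$, which is at most $1/d_1$ if $v$ is a row and at most $1/d_2$ if $v$ is a column. This proves part 1.

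For part 2, fix two positions $2k$ steps apart, where $1\le k\le L-1$. The walks that repeat a vertex in these positions have weight $\sum_vQ^{2k}[v,v]\,Q^{2L-2k}[v,v]$, with $v$ ranging over one side of the graph. By the spectral theorem and the Cauchy–Schwarz inequality, $Q^{2k}[v,v]$ is log-convex in $k$. Each summand is therefore at most $Q^2[v,v]\,Q^{2L-2}[v,v]$. With $d=\min(d_1,d_2)$, Hölder's inequality bounds the weight by

$$\frac{\operatorname{tr}Q^{2L-2}}{2d}\le\frac{N^{1/L}(2\tau)^{1-1/L}}{2d}\le\frac{N^{1/L}\tau}{d}.$$

There are fewer than $L^2$ pairs of positions of equal parity. □

The term $N^{1+1/L}$ in (7) has the order of the Bondy–Simonovits bound [6] for forcing even one cycle of length $2L$. Some such term is needed, since all the $q_\omega$ vanish if there is no cycle of length at most $2L$. The term $\sqrt{IJF}$ is sharp for fixed $L$, even if every polynomial identity of rank-1 matrices is used.

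**THEOREM 4.5.** *Let $8\le m_0\le IJ/2$. There is a connected pattern with at least $m_0$ cells for which* C3 *fails, for all $A$ and $B$, whenever $L\le IJF/(8m_0^2)$. It still fails if $M_L$ is given a row for every form of degree $L$ in the $x_{ij}$, $(i,j)\in\Omega$, that vanishes on rank-1 matrices.*

*Proof.* Include each cell independently with probability $2m_0/(IJ)$. By Chebyshev's inequality, there are at least $m_0$ cells with probability at least $3/4$.

Let $c_k$ count the cycles of length $2k$ as subgraphs, and put $\theta=IJ/(8m_0^2)$. Then $\mathbb Ec_k\le(2\theta)^{-k}/(2k)$, so $\mathbb E\sum_{k\ge2}c_k\theta^k\le1/8$. By Markov's inequality, some pattern with at least $m_0$ cells has $\sum c_k\theta^k\le1/4$. Add cells between different components until it is connected. This creates no cycles.

Let $\sigma_l=\binom{F+l-1}{l}$ be the number of monomials of degree $l$ in $t$. For $1\le l\le L$ we have $\sigma_{l-1}/\sigma_l\le L/F\le\theta$. The cycle binomials generate the ideal, so the enlarged matrix has rank at most $\sum_{k=2}^Lc_k\sigma_{L-k}\le\sigma_L/4$. It has $\sigma_L-F\ge\sigma_L/3$ columns. □

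For example, take $I=J=F=n$ and $m_0=n^{3/2-\epsilon}$, with $0<\epsilon<1/2$ and $n$ large. The terms are generically unique by Proposition 3.1. But C3 requires $L>n^{2\epsilon}/8$, and the number of unknowns is then at least exponential in $n^{2\epsilon}$.

For small $F$ there is a cheaper decomposition, which uses only the linear equations

$$z_{ij}^Tu_i-y_j=0,\qquad(i,j)\in\Omega, \tag{9}$$

in the unknowns $u_i\in\mathbb R^F$ and $y_j\in\mathbb R$.

**THEOREM 4.6.** *Suppose that $\Omega$ is connected, $m>F(I-1)+J$,* C1 *holds, and $A$ and $B$ are generic. Then the terms are unique, $P=ZW$ with $W$ nonsingular, and the equations* (9) *are dependent.*

*Every minimal dependent subset meets at least two rows $i,i'$ and has an $F$-dimensional solution space in the unknowns that it involves. Let the columns of $U_i$ and $U_{i'}$ be the $u_i$- and $u_{i'}$-parts of a basis of that space. Then $U_iU_{i'}^{-1}$ has distinct real eigenvalues, and the columns of $W$ are its eigenvectors.*

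*Proof.* The count forces $I\ge2$ and hence $m\ge N+F-1$, so Proposition 3.1 applies. Let $\Delta_i$ be the diagonal matrix formed from row $i$ of $A$. The substitution $u_i=W\Delta_i^{-1}v_i$ turns (9) into the system of Proposition 2.2, with $b_j^T$ equal to row $j$ of $B$. The equations are therefore dependent.

A minimal dependent subset, meeting $I'$ rows and $J'$ columns, must itself violate the count in that proposition. Thus $I'\ge2$. Its rank is one less than its size and so is at least $F(I'-1)+J'$. Its solution space therefore has dimension at most $F$.

That space contains the $F$-dimensional family $v_i=c$, $y_j=b_j^Tc$, and hence equals it. Consequently $U_i=W\Delta_i^{-1}\Theta$ for a nonsingular $\Theta$ that does not depend on $i$, and

$$U_iU_{i'}^{-1}=W\Delta_i^{-1}\Delta_{i'}W^{-1}.$$

The eigenvalues $\alpha_f[i']/\alpha_f[i]$ are generically distinct. □

## 5. An algorithm for incomplete arrays.

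We list the steps that apply Theorem 4.1, count their cost, and then analyze them when the data contain errors.

### 5.1. The steps.

1. Let the columns of $Z$ be the $F$ leading left singular vectors of $Y$. For exact data, $F$ is the rank of $Y$.
2. Regard each $D_\omega$ as a vector of length $F^L$, and form $G=\sum_\omega D_\omega D_\omega^T$ by (10) below.
3. Restrict the quadratic form $G$ to symmetric arrays. Take orthonormal eigenvectors $T_1,\dots,T_F$ for its $F$ smallest eigenvalues.
4. Reshape the $T_k$ as the $F$-by-$F^{L-1}$ slabs of a complete array, and apply Proposition 2.1. Let $W$ be the parameter matrix for the first way, scaled to have unit columns.
5. Set $P=ZW$ and $\Gamma^T=P^+Y$, where $P^+$ is the Moore–Penrose inverse.
6. Obtain $\alpha_f$ and $\beta_f$ from column $f$ of $P$ along a spanning tree.

Under C1–C3, step 3 gives $T_k=\sum_f\Theta[k,f]w_f^{\times L}$ with $\Theta$ nonsingular. Write $W^{(l)}$ for the matrix with columns $w_f^{\otimes l}$. The array in step 4 has parameter matrices $W$, $W^{(L-1)}$, and $\Theta$, all of full column rank. The steps therefore return the terms of (3).

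### 5.2. The cost.

The walks need not be listed. Let $H$ be the 0–1 matrix of $\Omega$. Let $Z_f$ be the $I$-by-$J$ matrix that holds column $f$ of $Z$ on $\Omega$ and is zero elsewhere. With $\circ$ for the entrywise product, the entry of $G$ indexed by $(f_1,\dots,f_L)$ and $(g_1,\dots,g_L)$ is

$$\operatorname{tr}\prod_l\big[(Z_{f_l}\circ Z_{g_l})H^T\big]+\operatorname{tr}\prod_l\big[H(Z_{f_l}\circ Z_{g_l})^T\big]-\operatorname{tr}\prod_l\big[Z_{f_l}Z_{g_l}^T\big]-\operatorname{tr}\prod_l\big[Z_{g_l}Z_{f_l}^T\big]. \tag{10}$$

This follows by expanding each trace as a sum over closed walks. Step 2 thus takes $O(LN^3F^{2L})$ operations.

**THEOREM 5.1.** *Let $\Omega$ be any connected pattern that satisfies either* (1) *or $m>F(I-1)+J$. For generic $A$ and $B$ and every $\Gamma$ of full column rank, the terms of* (3) *are unique. They can be computed, with probability 1, by a number of arithmetic operations polynomial in $N$ and $K$, together with a bounded number of singular value and eigenvalue decompositions of polynomial order.*

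*Proof.* Under (1), $m\le N^2$ forces $F<N^2$, so $\lambda\ge2$. Take $L=\lambda$. Then $N^{1/L}\le\sqrt F$, so (1) implies (7), and Theorems 4.1 and 4.2 apply. Also $F^L\le FN^2\le KN^2$, which bounds the cost.

Under the other condition, Gaussian elimination finds a minimal dependent subset of (9). Theorem 4.6 then replaces steps 2–4. □

### 5.3. Behavior under noise.

A generic rank statement does not exclude exponentially poor conditioning. We exclude it for fixed $L$ in the smoothed model of [4]. The entries of $A$ and $B$ are independent normal variables with arbitrary means in $[-1,1]$ and common standard deviation $\rho\in(0,1]$.

**THEOREM 5.2.** *For each $L\ge2$ there is a constant $C_L$ with the following property. Let $\Omega$ be any connected pattern with*

$$m\ge C_L\log N\,\max\{\sqrt{IJF},\,N^{1+1/L}\}. \tag{11}$$

*Let the singular values of the $K$-by-$F$ matrix $\Gamma$, $K\ge F$, lie in $[1/\kappa,1]$, and put $\Lambda=NK\kappa/\rho$. With probability at least $1-3/N$ over $A$ and $B$, the following holds for all $0<\epsilon\le1$. If the observed entries are changed arbitrarily by at most $\epsilon\Lambda^{-C_L}$, then steps 1–6, given $F$, return every term of* (3) *with error at most $\epsilon$, with probability at least 0.9 over the choices in step 4.*

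*Proof.* Here and below, $c$ denotes a constant that depends only on $L$ and may change from line to line. We take $C_L$ large, so that (11) forces $N$ to be large and $F\le N^2$. A union bound shows that, except with probability $2/N$,

$$\text{all entries of }A\text{ and }B\text{ have magnitudes in }[\rho N^{-4},N]. \tag{12}$$

By Lemma 5.3 below, we may also assume that $\sigma_{\min}(M_L)\ge\Lambda^{-c}$, at the cost of a further $1/N$.

For any unit vector $\xi$ and the corresponding $t$ in (4), we have $|q_\omega(t)|=|q_\omega(t)-q_\omega(2e_f)|\le N^c\|P\xi\|$. The vector $(q_\omega(t))_\omega$ has at most $N^{2L}$ entries and has norm at least $\sigma_{\min}(M_L)F^{-1/2}$. Hence the $F$ singular values of $P$ lie in $[\Lambda^{-c},\Lambda^c]$, and so do the $F$ nonzero singular values of $Y$.

Let $\eta=\epsilon\Lambda^{-C_L}$. By Wedin's theorem, step 1 returns a matrix within $\Lambda^c\eta$ of some orthonormal basis $Z$ of the true column space. For this $Z$, the true $W$ has the singular values of $P$. The computed $G$ has error at most $\Lambda^c\eta$.

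A unit symmetric array $T$ orthogonal to $\mathcal N_L$ has $\|c_{\rm mix}\|\ge\Lambda^{-c}$. By (5), $\langle T,GT\rangle=\|M_Lc_{\rm mix}\|^2\ge\Lambda^{-c}$. The Davis–Kahan theorem now shows that step 3 returns arrays within $\Lambda^c\eta$ of an orthonormal basis of $\mathcal N_L$.

The singular values of $W^{(l)}$ lie between $\sigma_{\min}(W)^l$ and $\|W\|^l$, because its columns are among those of a Kronecker power of $W$. Also, $W^{(L)}\Theta^T$ has orthonormal columns. All three parameter matrices in step 4 therefore have their singular values in $[\Lambda^{-c},\Lambda^c]$. Proposition 2.1 gives the normalized columns of $W$, up to sign and order, with error at most $\Lambda^c\eta$. The same bound follows for the correspondingly rescaled $P$ and $\Gamma$ in step 5.

By (12), the entries of $P$ then have *relative* errors at most $\Lambda^c\eta$. Step 6 expresses each $\alpha_f[i]\beta_f[j]$ as a product of fewer than $2N$ of these entries and their reciprocals. This multiplies the relative error by $O(N)$. Each term thus has error at most $\Lambda^c\eta$, which is at most $\epsilon$ for large $C_L$. □

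**LEMMA 5.3.** *Under* (11), *with $C_L$ sufficiently large, the probability that* (12) *holds and $\sigma_{\min}(M_L)<(\rho/N)^c$ is at most $1/N$.*

*Proof.* Let $b=\lceil(2L+1)\log_2N\rceil$. Take a core with $d_1=m/(2J)$ and $d_2=m/(2I)$, and distribute its vertices at random among $b$ classes. By Chernoff's inequality, the probability that some vertex has fewer than half its expected number of neighbors in some class is at most $Nb\exp(-\min(d_1,d_2)/(8b))$. This is less than 1 by (11).

We thus obtain $b$ vertex-disjoint $(d_1/(2b),d_2/(2b))$-cores, which we call *blocks*. For large $C_L$, each block satisfies (6) with $(L+1)F$ in place of $F$.

Fix a block and a mixed monomial $\pi$ that involves exactly $r$ variables. In the walk matrix of the block, let $\delta$ be the distance from column $\pi$ to the span of the other columns that involve at most $r$ variables. We claim that

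$$\Pr\{\delta\ge\delta_0\}\ge\tfrac12,\qquad\delta_0=(\rho/N)^c. \tag{13}$$

To prove this, enlarge the model. Replace each of the $r$ pairs $(\alpha_f,\beta_f)$ occurring in $\pi$ by $F$ independent copies, and keep the other pairs. There are now at most $(L+1)F$ terms. Let $M'$ consist of the columns of the block's enlarged walk matrix that involve at most $r$ variables. Their number $R$ is at most $(2L+2)^LF^r$.

Choosing one copy of each of the $r$ pairs gives a submodel distributed as the original model, and this submodel contains exactly one copy of $\pi$. Order the columns of $M'$ with the $F^r$ copies of $\pi$ last. Let $\delta_k'$ be the distance from column $k$ to the span of its predecessors. A copy of $\pi$ is preceded by all the other columns of $M'$ that belong to its submodel. Its distance therefore satisfies $\mathbb E\log\delta_k'\le\mathbb E\log\delta$. For every column, $\mathbb E\log^+\delta'_k\le c\log N$, because $\mathbb E\|M'\|^2\le N^c$.

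By Theorem 4.2, some $R$-by-$R$ minor $\varphi$ of $M'$ is a nonzero polynomial. It is homogeneous of degree $2LR$ and has integer coefficients. The Cauchy–Binet formula gives $\prod_k\delta'_k=\det(M'^TM')^{1/2}\ge|\varphi|$. Lemma 5.4 below now yields

$$2LR(\log\rho-1)\le\sum_k\mathbb E\log\delta_k'\le F^r\,\mathbb E\log\delta+cR\log N.$$

Since $R\le cF^r$, we have $\mathbb E\log\delta\ge-c\log(N/\rho)$. As $\mathbb E\log^+\delta\le c\log N$, it follows that $\mathbb E\log^+(1/\delta)\le c\log(N/\rho)$. Markov's inequality proves (13).

The blocks use disjoint rows of $A$ and $B$ and are thus independent. The corresponding distance in the full matrix $M_L$ is at least the distance in any block, so it is below $\delta_0$ with probability at most $2^{-b}$. There are at most $N^{2L}$ monomials. Except with probability $1/N$, all these distances are therefore at least $\delta_0$.

On that event, split any vector $v$ as $v_2+\cdots+v_L$ according to the number of variables in the monomial. If $\pi$ involves $r$ variables, then

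$$\delta_0|v[\pi]|\le\|M_L(v_2+\cdots+v_r)\|\le\|M_Lv\|+\|M_L\|\,\|v_{r+1}+\cdots+v_L\|.$$

Under (12), $\|M_L\|\le N^c$. Applying this inequality for $r=L,L-1,\dots,2$ gives $\|v\|\le(N/\rho)^c\|M_Lv\|$. □

**LEMMA 5.4.** *Let $\varphi$ be a nonzero homogeneous polynomial of degree $D$ with integer coefficients. If its arguments are independent normal variables with standard deviation $\rho$ and arbitrary means, then $\mathbb E\log|\varphi|\ge D(\log\rho-1)$.*

*Proof.* For standard normal $g$ and complex $z$, the variable $|g-z|$ stochastically dominates $|g|$. Hence $\mathbb E\log|g-z|\ge\mathbb E\log|g|>-1$.

Let $\varphi$ have degree $k$ in its first variable, with leading coefficient $\varphi_1$. Conditioning on the other variables and factoring over $\mathbb C$ gives $\mathbb E\log|\varphi|\ge\mathbb E\log|\varphi_1|+k(\log\rho-1)$. The polynomial $\varphi_1$ is homogeneous of degree $D-k$. Induction on the number of variables ends at a nonzero integer. □

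## 6. Extensions to symmetric slabs and to more ways.

When $I=J$ and $B=A$, the pair $A,B$ is not generic, but the same count works with a larger constant.

**COROLLARY 6.1.** *Let $B=A$, and let $\Omega$ be connected with at least $1024L^3\max\{I\sqrt F,I^{1+1/L}\}$ off-diagonal cells. For generic $A$ and every $\Gamma$ of full column rank, the terms are unique and steps 1–6 return them with probability 1.*

*Proof.* For a uniformly random set $\mathcal S$ of indices, each off-diagonal cell lies in $\mathcal S\times\mathcal S^c$ with probability $1/4$. Choose $\mathcal S$ so that at least a quarter of these cells are retained. The resulting pattern has $I$ vertices and satisfies (7). Its two sides use disjoint rows of $A$, so Theorem 4.2 applies to it. Its walk matrix consists of rows of $M_L$, and C3 follows. □

One application is to covariance matrices $\Sigma_k=AD_kA^T+E_k$ from $K\ge F$ populations, where $D_k$ is diagonal and its diagonal is row $k$ of $\Gamma$. The error covariances $E_k$ need to vanish only on the known pattern $\Omega$. Even with $F=I$, the corollary allows all but $O(I^{3/2})$ entries of each $E_k$ to be unrestricted.

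Next suppose that each term has a fourth vector $\delta_f$ and that whether an entry is missing still depends only on $(i,j)$. As in [18], we merge the last two ways. Theorem 5.1 holds for *every* third-way matrix of full column rank, so it applies whenever the vectors $\gamma_f\otimes\delta_f$ are linearly independent. Each recovered vector is then reshaped as a rank-1 matrix and factored. Neither of the merged ways needs $F$ levels by itself. The same argument handles any number of ways.

## 7. Discussion.

The plan of linearizing the equations of rank-1 matrices on a subspace and then solving an eigenproblem is due to De Lathauwer [10]. For complete arrays with a third way of full column rank, Johnston, Lovitz, and Vijayaraghavan [15] proved that it succeeds generically for $F\le(I-1)(J-1)/4$. Dastidar, Weicht, and Wein [9] roughly doubled that range by specializing the parameters to sparse vectors, and our choice of $a_f$ and $b_f$ is in the same spirit. Sivan [20] gives a polynomial-time decomposition of complete arrays under Kruskal's condition.

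The closest work on incomplete arrays is that of Sørensen and De Lathauwer [21], who use fully observed submatrices and give uniqueness conditions and an eigenvalue algorithm. For $L=2$, Theorem 4.1 is essentially their method, and our contribution is the proof that its rank condition follows generically from the number of cells. For larger $L$ we reach patterns on which the 2-by-2 minors give no equations at all. For example, the incidence pattern of a projective plane with $n$ points has no complete 2-by-2 submatrix. For large $n$ it nevertheless satisfies (7) with $L=3$ and with $F$ up to a constant multiple of $n$.

The algorithm of [15] accepts equations of any degree for any variety, and steps 3 and 4 follow it. Its guarantee, however, allows $F$ to be only of the order of $m$ times the fraction of all forms that vanish on the variety. For a random $n$-by-$n$ pattern with $n^{3/2}$ cells and fixed degree, this is of order $\sqrt n$, whereas Theorem 4.2 gives order $n$. Completion algorithms such as [12], [13], [19] rely on random or designed samples. The deterministic conditions of [1] concern the number of completions and do not construct them.

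Several other ideas are borrowed. Controlling repeated vertices in closed walks by spectral inequalities follows Janzer [14], and weights given by reciprocal degrees are used in [16]. The second half of Lemma 4.3 is a form of colored algebraic shifting [2]. Solving for reciprocals to obtain the linear system (9) is a device from blind calibration [3]. Lemma 5.4 is the usual argument for Mahler measure. Other methods for bounding singular values of smoothed polynomial matrices are developed in [5].

Our results have limits. The way along the fibers must have full column rank, whereas [18] needs only two slabs when the array is complete. The constant in (7) is too large to say anything about small arrays. For those, Theorem 4.6 is the relevant result, and its count is met by all four fluorescence arrays of [18] for every $F\le4$. Theorem 5.2 holds for fixed $L$ and has a large exponent, and we report no numerical experiments. Theorem 4.5 is a lower bound for one family of methods only. We do not know whether the factor $\lambda^3$ in (1) can be removed, or whether a different polynomial-time method can work for every connected pattern with a number of fibers close to the $N+F-1$ of Proposition 3.1.

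## REFERENCES

[1] M. ASHRAPHIJUO AND X. WANG, *Fundamental conditions for low-CP-rank tensor completion*, J. Mach. Learn. Res., 18 (2017), pp. 1–29.

[2] E. BABSON AND I. NOVIK, *Face numbers and nongeneric initial ideals*, Electron. J. Combin., 11(2) (2006), R25.

[3] L. BALZANO AND R. NOWAK, *Blind calibration of sensor networks*, in Proc. IPSN, 2007.

[4] A. BHASKARA, M. CHARIKAR, A. MOITRA, AND A. VIJAYARAGHAVAN, *Smoothed analysis of tensor decompositions*, in Proc. STOC, 2014.

[5] A. BHASKARA, E. EVERT, A. GUO, T. SINHA, V. SRINIVAS, AND A. VIJAYARAGHAVAN, *New tools for smoothed analysis: Least singular value bounds for random matrices with dependent entries*, arXiv:2405.01517, corrected version.

[6] J. A. BONDY AND M. SIMONOVITS, *Cycles of even length in graphs*, J. Combin. Theory Ser. B, 16 (1974), pp. 97–105.

[7] J. D. CARROLL AND J. CHANG, *Analysis of individual differences in multidimensional scaling via an N-way generalization of "Eckart–Young" decomposition*, Psychometrika, 35 (1970), pp. 283–319.

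[8] L. CHIANTINI AND C. CILIBERTO, *Weakly defective varieties*, Trans. Amer. Math. Soc., 354 (2002), pp. 151–178.

[9] J. DASTIDAR, T. WEICHT, AND A. S. WEIN, *Improving the threshold for finding rank-1 matrices in a subspace*, arXiv:2504.17947, 2025.

[10] L. DE LATHAUWER, *A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 642–666.

[11] R. HARSHMAN, *Foundations of the PARAFAC procedure*, UCLA Working Papers in Phonetics, 16 (1970), pp. 1–84.

[12] C. HASELBY, M. IWEN, S. KARNIK, AND R. WANG, *Tensor Deli: Tensor completion for low CP-rank tensors via random sampling*, arXiv:2403.09932, 2024.

[13] P. JAIN AND S. OH, *Provable tensor factorization with missing data*, arXiv:1406.2784, 2014.

[14] O. JANZER, *Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles*, Israel J. Math., 253 (2023), pp. 813–840.

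[15] N. JOHNSTON, B. LOVITZ, AND A. VIJAYARAGHAVAN, *Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond*, in Proc. FOCS, 2023.

[16] J. KIM, J. LEE, H. LIU, AND T. TRAN, *Rainbow cycles in properly edge-colored graphs*, Combinatorica, 44 (2024).

[17] F. KIRÁLY, L. THERAN, AND R. TOMIOKA, *The algebraic combinatorial approach for low-rank matrix completion*, J. Mach. Learn. Res., 16 (2015), pp. 1391–1436.

[18] S. E. LEURGANS, R. T. ROSS, AND R. B. ABEL, *A decomposition for three-way arrays*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 1064–1083.

[19] A. LIU AND A. MOITRA, *Tensor completion made practical*, arXiv:2006.03134, 2020.

[20] S. SIVAN, *Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization*, arXiv:2609.13693, 2026.

[21] M. SØRENSEN AND L. DE LATHAUWER, *Fiber sampling approach to canonical polyadic decomposition and application to tensor completion*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 888–917.

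[22] A. VIJAYARAGHAVAN, *Efficient tensor decomposition*, in Beyond the Worst-Case Analysis of Algorithms, T. Roughgarden, ed., Cambridge University Press, Chap. 19; arXiv:2007.15589.

[23] R. H. VILLARREAL, *Rees algebras of edge ideals*, Comm. Algebra, 23 (1995), pp. 3513–3524.

[24] W. WHITELEY, *A matroid on hypergraphs, with applications in scene analysis and geometry*, Discrete Comput. Geom., 4 (1989), pp. 75–95.
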